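# The Spatial Envelope Without Normality: A Dichotomy for a Single Realization

Claude

*Autonomous unpublished manuscript*

---

**Abstract.** The spatial envelope gains efficiency because the errors, and not only the mean, carry information about the material subspace. Existing theory describes this information for Gaussian fields. We determine when one realization of an arbitrary random field separates two envelopes, with no condition on moments, stationarity, mixing, separability or the sampling design. We prove that two envelope models with noncommuting projections are mutually singular, with one exception: up to absolute continuity, a material and an immaterial component are Gaussian fields with the same covariance function. Outside this case the immaterial part of the regression coefficients is locally microergodic, even where no coefficient is microergodic without the envelope. The proof rests on a stability version of the Kac–Bernstein theorem in Hellinger distance, with the optimal linear rate and a constant that is free of the dimension. The same inequality gives a finite-sample error bound for likelihood estimation of a non-Gaussian envelope, which we apply to lognormal fields.

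---

## 1 Introduction

Monitoring networks, soil surveys and climate models record several outcomes at each of many locations. The usual way to relate these outcomes to covariates is the model

$$Y(s)=\alpha+\beta X(s)+\epsilon(s), \tag{1}$$

where $Y(s)\in\mathbb R^r$ is the response at site $s$, $X(s)\in\mathbb R^p$ is a fixed covariate vector, $\beta$ is an $r\times p$ matrix and $\epsilon$ is a random field.

The envelope of Cook, Li and Chiaromonte (2010) splits the response orthogonally into a material part, which carries the regression, and an independent immaterial part. Rekabdarkolaee, Wang, Naji and Fuentes (2020) brought this idea to spatial data with a separable covariance. Later work treats coregionalization (May, Biesecker and Rekabdarkolaee, 2022), predictor reduction (May and Rekabdarkolaee, 2022) and large basis expansions (Krock, 2026). All of these are Gaussian models. Rekabdarkolaee et al. (2020) warn that normality matters more for random fields than for independent data, and they leave the non-Gaussian case open.

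The difficulty is that spatial data are usually one realization on a bounded region. Two models can then be told apart with certainty only if their laws are mutually singular. A parameter is called *microergodic* if different values always give singular laws (Stein, 1999). Coefficients of smooth covariates are typically not microergodic; see Bolin and Wallin (2024), Datta and Stein (2025) and, beyond the Gaussian case, Huang (2026). Singularity is decided by the Feldman–Hájek theorem for Gaussian laws and by Kakutani (1948) for independent sequences. The general criterion of Kabanov, Liptser and Shiryaev (1977) requires the conditional distributions of both laws. None of these says which random fields can hide their envelope.

A related line of work characterizes the normal law. Kac (1939) and Bernstein (1941) showed that independent variables which stay independent after a nontrivial rotation are Gaussian, and Ghurye and Olkin (1962) treated vectors. These theorems show that two laws differ, but different laws may still be equivalent. The quantitative versions that we know have constants that deteriorate with the dimension, which here is the number of sites. See Mahvari and Kramer (2023) and, for a quantum analogue, Girardi et al. (2025).

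In this paper we give a necessary and sufficient condition for a law that splits along one subspace to be singular to every law that splits along another. It shows that an envelope can be tilted without being detected only when a Gaussian, separable component is present. The main step is a dimension-free stability theorem.

The proofs borrow several ideas. Passing from local to global stability along a flow follows Christ (2017) and Dolbeault et al. (2025). Comparing two copies of a law with their partial swap is the product test of quantum information (Harrow and Montanaro, 2013). The passage from stability to singularity combines the merging of opinions of Blackwell and Dubins (1962) with the Gaussian tilts of stochastic localization (Eldan, 2013). The likelihood argument is in the manner of Barron and Cover (1991).

Section 2 recalls the Gaussian spatial envelope and Section 3 sets up the general model. Section 4 states the main results. Sections 5 and 6 treat estimation and an example, and Section 7 concludes. Proofs are in the Appendix.

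## 2 Brief Review of the Spatial Envelope

Let $P$ be the orthogonal projection onto a subspace $\mathcal E\subset\mathbb R^r$ of dimension $u$, and let $Q=I_r-P$. The spatial envelope takes $\epsilon$ to be Gaussian with

$$\operatorname{Cov}\{\epsilon(s),\epsilon(t)\}=V\rho(s,t),\qquad V=PVP+QVQ,\qquad P\beta=\beta .$$

Suppose that $p=1$ and $V=\sigma_1^2P+\sigma_0^2Q$. Let $M=\mathbf X^T\boldsymbol\rho^{-1}\mathbf X$, where $\mathbf X$ and $\boldsymbol\rho$ are the covariate vector and correlation matrix at $n$ sites. Rekabdarkolaee et al. (2020) approximate the variance of their estimator of $\beta$ by

$$\frac{\sigma_1^2}{M}\,P+\frac{\sigma_0^2\sigma_1^2\|\beta\|^2}{M\sigma_1^2\|\beta\|^2+n(\sigma_0^2-\sigma_1^2)^2}\,Q. \tag{2}$$

The whole gain over generalized least squares comes from the term $n(\sigma_0^2-\sigma_1^2)^2$, which measures what the errors reveal about $\mathcal E$. For a smooth covariate on a bounded region, $M$ stays bounded. Formula (2) then suggests that the gain is either unbounded or absent, according to whether $\sigma_0\ne\sigma_1$. We look for the form this alternative takes for a general random field.

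## 3 Spatial Envelope Without Normality

Fix sites $s_1,s_2,\dots$, whose number $n$ is finite or countably infinite. For a continuous field, a dense sequence of sites amounts to observing the whole region. Write $Y=(Y(s_i))_i\in(\mathbb R^r)^n$ and let $r\times r$ matrices act site by site. Define

$$\mathcal M_P=\{\text{laws of }Y\text{ under which the fields }PY\text{ and }QY\text{ are independent}\}.$$

An *envelope model* is a triple $(\beta,P,\mu)$ in which $P\beta=\beta$ and the law $\mu$ of $Y$ in (1) lies in $\mathcal M_P$. We take $0<u<r$ and assume nothing else about the two fields. In particular, $\mathcal E$ need not be minimal.

We measure the distance between laws by

$$H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2 .$$

For a matrix, $\|\cdot\|$ is the operator norm.

Let $P'$ project onto a second subspace $\mathcal E'$, and let $Q'=I_r-P'$. By the decomposition of two subspaces (Halmos, 1969), $\mathbb R^r$ is the orthogonal sum of

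$$\mathcal E\cap\mathcal E',\qquad \mathcal E\cap\mathcal E'^\perp,\qquad \mathcal E^\perp\cap\mathcal E',\qquad \mathcal E^\perp\cap\mathcal E'^\perp,\qquad \mathcal K .$$

Here $\mathcal K$ is an orthogonal sum of planes $\mathcal K_j$. Each plane has an orthonormal basis $e_j\in\mathcal E$, $f_j\in\mathcal E^\perp$ and an angle $\theta_j\in(0,\pi/2)$ such that

$$e_j'=\cos\theta_j\,e_j+\sin\theta_j\,f_j\in\mathcal E',\qquad f_j'=-\sin\theta_j\,e_j+\cos\theta_j\,f_j\in\mathcal E'^\perp .$$

It follows that

$$\|PP'-P'P\|=\max_j\ \sin\theta_j\cos\theta_j, \tag{3}$$

and $\mathcal K=\{0\}$ exactly when $P$ and $P'$ commute. Denote the five projections of $Y$, in the order above, by $Y_{11},Y_{10},Y_{01},Y_{00},Y_{\mathcal K}$.

Let $\mathcal G=\mathcal G(P,P')$ be the set of laws with two properties:

1. the five projected fields are independent;
2. $Y_{\mathcal K}$ is Gaussian, and every matrix $\operatorname{Cov}\{Y_{\mathcal K}(s),Y_{\mathcal K}(t)\}$ commutes with $P$ and $P'$.

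Throughout, Gaussian laws may be degenerate and may have any mean. Clearly $\mathcal G\subset\mathcal M_P\cap\mathcal M_{P'}$.

A *twin law* is the joint law of two independent scalar Gaussian fields with the same covariance function. It is the separable Gaussian model of Section 2 with $r=2$ and $\sigma_0=\sigma_1$, for an arbitrary mean and covariance kernel. A $2\times2$ matrix that commutes with two noncommuting orthogonal projections is a multiple of the identity. Hence $(e_j^TY,f_j^TY)$ has a twin law under every member of $\mathcal G$. When $r=2$ and $PP'\ne P'P$, the set $\mathcal G$ is exactly the set of twin laws.

The role of $|\sigma_0^2-\sigma_1^2|$ will be played by

$$\Delta_P(\mu)=\inf\ H\big(\text{law of }(e^TY,f^TY)\text{ under }\mu,\ \gamma\big),$$

where the infimum is over unit vectors $e\in\mathcal E$, $f\in\mathcal E^\perp$ and twin laws $\gamma$.

Finally, orthonormal vectors $e,f$ form a *twin pair* for $\mu$ if some twin law is not singular to the law of $(e^TY,f^TY)$. Twin laws are closed under translation, so both notions depend on the errors only.

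## 4 Theoretical Properties

We begin with an inequality that is informative near $\mathcal G$.

**Lemma 1:** *Let $n<\infty$, let $\mu\in\mathcal M_P$ and $\mu'\in\mathcal M_{P'}$ have Lebesgue densities, and put $D=\inf_{\nu\in\mathcal G}H(\mu,\nu)$. Then*

$$D\le C_1\{H(\mu,\mu')+D^2\},$$

*where $C_1$ depends only on the angles $\theta_j$.*

The proof is in the Appendix, Sections 8.2 and 8.3. The next result removes the quadratic term and all restrictions on the laws.

**Theorem 1:** *Let $n\le\infty$, $\mu\in\mathcal M_P$ and $\mu'\in\mathcal M_{P'}$.*

*(a) There is $\nu\in\mathcal G$ with $H(\mu,\nu)\le C\,H(\mu,\mu')$, where $C$ depends only on the angles $\theta_j$.*

*(b) For an absolute constant $c_0>0$,*

$$H(\mu,\mu')\ \ge\ c_0\,\|PP'-P'P\|\ \Delta_P(\mu). \tag{4}$$

The proof is in Section 8.4. Taking $\mu=\mu'$ in (a) gives $\mathcal M_P\cap\mathcal M_{P'}=\mathcal G$, which contains the Kac–Bernstein theorem.

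The bound cannot be improved in order. For $r=2$, every twin law lies in $\mathcal M_{P'}$, so

$$c_0\sin\theta\cos\theta\ \Delta_P(\mu)\ \le\ \inf_{\mu'\in\mathcal M_{P'}}H(\mu,\mu')\ \le\ \Delta_P(\mu)$$

for every $\mu\in\mathcal M_P$ and every design. To see that the dependence on the angle is also right, take one site, let $\mu=N\{0,\operatorname{diag}(1,1+\tau)\}$ with $0<\tau\le1$, and rotate it by $\theta\le\pi/4$. Both sides of (4) are then of order $\tau\theta$.

Theorem 1 describes laws that are close. Our main result describes laws that overlap at all. Write $\mu\wedge\mu'$ for the largest measure below both laws. It vanishes exactly when they are mutually singular.

**Theorem 2:** *Let $n\le\infty$, $\mu\in\mathcal M_P$ and $\mu'\in\mathcal M_{P'}$. There are $\nu_1,\nu_2,\ldots\in\mathcal G(P,P')$ such that*

$$\mu\wedge\mu'\ \ll\ \sum_i2^{-i}\nu_i .$$

*Consequently, $\mu$ is singular to every law in $\mathcal M_{P'}$ if and only if it is singular to every law in $\mathcal G(P,P')$.*

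The proof is in Section 8.5. The competing model may use any marginal distributions and any spatial dependence. If it overlaps the truth at all, then so does a model that is Gaussian on $\mathcal K$ and has a twin law on each plane $\mathcal K_j$.

**Corollary 1:** *Let $(\beta,P,\mu)$ be an envelope model.*

*(a) Suppose that no $e\in\mathcal E$ and $f\in\mathcal E^\perp$ form a twin pair. If an envelope model $(\beta',P',\mu')$ is not singular to $\mu$, then $PP'=P'P$. If also $\|P'-P\|<1$, then $P'=P$ and $Q\beta'=Q\beta=0$.*

*(b) Suppose that $\mu$ has no twin pair at all. Then there is an orthonormal basis of $\mathbb R^r$ such that every envelope model with $\mu\ll\mu'$ has its subspace spanned by basis vectors. At most $\binom ru$ subspaces of dimension $u$ can occur.*

*(c) The hypothesis of (a) holds if, for every unit $e\in\mathcal E$, the law of $e^T\epsilon$ is singular to all Gaussian laws. The same is true with $\mathcal E^\perp$ in place of $\mathcal E$. For centered Gaussian errors, it holds if and only if $e^T\epsilon$ and $f^T\epsilon$ have mutually singular laws for all unit $e\in\mathcal E$ and $f\in\mathcal E^\perp$.*

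The proof is in Section 8.6. A countable mixture of laws singular to $\mu$ is singular to $\mu$. Take, then, any prior on countably many envelope models that charges the truth. Under (a) with $n=\infty$, the posterior probability of $PP'\neq P'P$ tends to zero almost surely as sites are added.

To see what the envelope adds, suppose that $\epsilon$ has an independent Gaussian summand whose Cameron–Martin space contains $BX(\cdot)$ for every $r\times p$ matrix $B$. All values of $\beta$ then give equivalent laws, so without the envelope no coefficient is microergodic. With it, part (a) locally pins down the $(r-u)p$ coordinates of $Q\beta$. This is the general form of the unbounded gain suggested by (2).

In that setting the $up$ coordinates of $P\beta$ remain free. Commuting alternatives cannot be excluded in general either: when $r=2$ we have $\mathcal M_P=\mathcal M_Q$, and only the mean can tell which part is material.

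Theorem 2 also yields a Kac–Bernstein theorem for measure classes.

**Corollary 2:** *Let $U$ and $V$ be independent random elements of $\mathbb R^n$, $n\le\infty$. The law of $(U+V,U-V)$ is absolutely continuous with respect to some product of two probability measures if and only if the laws of $U$ and $V$ are both absolutely continuous with respect to a countable mixture of translates of one Gaussian law.*

This is also proved in Section 8.6.

## 5 Estimation

Let $n<\infty$ and let $\mu\in\mathcal M_P$ have a density. Divide the sites into ordered, nonrandom batches $B_1,\dots,B_k$ of any sizes. Let $\mu_j$ be the conditional law of the responses in $B_j$ given those in the earlier batches, and put

$$J=\sum_{j=1}^k\Delta_P(\mu_j)^2 .$$

This random quantity is computed from the true law alone. It replaces the term $n(\sigma_0^2-\sigma_1^2)^2$ of (2).

**Theorem 3:** *Let $\mathcal F$ be a finite family of envelope models with densities, and let $(\hat\beta,\hat P,\hat\mu)$ maximize the likelihood over $\mathcal F$. Let $\eta$ be the Hellinger distance from $\mu$ to the nearest member of $\mathcal F$. For every $x>0$, with probability at least $1-\exp(-x)-4\eta^2$,*

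$$\|P\hat P-\hat PP\|^2\,J\ \le\ 2c_0^{-2}\,\{x+\log(2|\mathcal F|)\}.$$

The proof is in Section 8.7. The estimator does not depend on the batches, so they may be chosen to make the bound best. When $\|\hat P-P\|\le1/\sqrt2$, equation (3) transfers the bound to the coefficients:

$$\|Q(\hat\beta-\beta)\|\le\|\hat P-P\|\,\|\hat\beta\|\le\sqrt2\,\|P\hat P-\hat PP\|\,\|\hat\beta\| .$$

For example, suppose that a field with law $\mu_1$ is observed independently on $k$ occasions. Then $J=k\Delta_P(\mu_1)^2$, however many sites each occasion has. For $r=2$ a large $J$ is also necessary. The data are then within distance $\sqrt J$ of the twin laws, and these split along every direction.

## 6 Application

Pollutant concentrations are often modeled as lognormal fields. Take $r=2$ and $u=1$, with $\mathcal E$ spanned by $e$ and $\mathcal E^\perp$ by $f$. Let $G$ and $\tilde G$ be independent centered Gaussian fields on a compact region. Let both have unit variance and the same continuous, strictly positive definite correlation $\rho$. Set

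$$\epsilon(s)=e\exp G(s)+f\exp\tilde G(s),$$

with the constant mean absorbed by the intercept.

The covariance of $\epsilon$ is separable with $\sigma_0=\sigma_1$, so (2) predicts no gain. For Gaussian errors with this covariance and covariates in the Cameron–Martin space, all pairs $(\beta,P)$ would indeed give equivalent laws. For the lognormal errors, Section 8.8 shows that

$$n/J=O_p(1)$$

for every sequence of distinct sites, with one site per batch.

Suppose further that $\rho$ is known, that $\|\boldsymbol\rho^{-1}\|$ grows at most polynomially in $n$, and that the covariates and the parameter set are bounded. Maximizing the likelihood over a polynomially fine grid of $(\alpha,\beta,e)$ then gives

$$\min\{\|\hat P-P\|,\ \|\hat P-Q\|\}=O_p\big(\sqrt{\log n/n}\big). \tag{5}$$

One realization therefore determines the two axes at almost the parametric rate, although its covariance says nothing about them.

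## 7 Conclusion

Normality is not what allows a single spatial realization to reveal its envelope. The only obstruction to local microergodicity is a material and an immaterial component that overlap a pair of independent Gaussian fields with a common covariance. The distance from this case bounds the available information from below, with a constant that does not depend on the design.

The results have limits. Theorem 2 is a statement about singularity, and it does not by itself give a consistent estimator over an uncountable family. Theorem 3 needs a family that approximates the truth and has $\log|\mathcal F|=o_p(J)$, and it gives a rate rather than a limit law. The proofs also use the orthogonality of the envelope, because isotropic Gaussian noise splits along every orthogonal decomposition. We do not know whether a similar dichotomy holds for oblique coregionalization.

## 8 Appendix: Proofs of the theoretical results

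### 8.1 Standard facts

**(F1) Hellinger distance** (Liese and Vajda, 1987). The metric $H$ satisfies $|\mu(A)-\nu(A)|\le H(\mu,\nu)\le\sqrt2$, and the *affinity* $\int\sqrt{d\mu\,d\nu}$ equals $1-H^2/2$. Applying one Markov kernel to both laws does not increase $H$. The square $H^2$ is jointly convex and is subadditive over products. On a Euclidean space, $H$ is jointly lower semicontinuous under weak convergence. For laws of sequences, $H$ is the limit of the distances between the finite marginals.

**(F2) Hermite expansions** (Janson, 1997, Chapters 4 and 5). Let $\xi$ be standard normal in a Euclidean space $E$. Then $L^2(\xi)=\bigoplus_{k\ge0}\mathcal H_k$, where the space $\mathcal H_k$ of Hermite polynomials of degree $k$ is identified with the symmetric tensors in $E^{\otimes k}$. For an orthogonal projection $R$, conditional expectation given $R\xi$ acts on $\mathcal H_k$ as $R^{\otimes k}$. A polynomial $q$ of degree at most two satisfies $\|q\|_{L^a}\le(a-1)\|q\|_{L^2}$ for $a\ge2$.

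**(F3) Feldman–Hájek theorem** (Bogachev, 1998). Two Gaussian laws on a sequence space are equivalent or mutually singular. If they are equivalent, so are their centered versions, as one sees from the scaled difference of two independent copies.

For $n<\infty$ write $\mu^t=\mu*N(0,tI)$. This operation preserves $\mathcal M_P$, $\mathcal M_{P'}$ and $\mathcal G$. If $\mu$ has a density, then $t\mapsto\mu^t$ is continuous on $[0,\infty)$ in $L^1$, and hence in $H$.

### 8.2 The angle between the two models

Let $n<\infty$ and let $\nu\in\mathcal G$ have a positive density. Norms of functions are taken in $L^2(\nu)$.

The covariance $\Sigma$ of $Y_{\mathcal K}$ is invertible on $\mathcal K^n$ and commutes with $P$ and $P'$. Put $\xi=\Sigma^{-1/2}(Y_{\mathcal K}-EY_{\mathcal K})$. For each $R\in\{P,Q,P',Q'\}$, the vectors $R\xi$ and $RY_{\mathcal K}$ generate the same $\sigma$-field.

Let $T$ be the space of sums $g_1(PY)+g_0(QY)$ with centered square-integrable terms, and define $T'$ from $P'$ in the same way. Let $\lambda<1$ be the largest of the numbers $\cos\theta_j$, $\sin\theta_j$ and $|\cos(\theta_i\pm\theta_j)|$ that are different from 1. Put $\lambda=0$ if $\mathcal K=\{0\}$.

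**Lemma 2:** *Every element of $T\cap T'$ has the form*

$$w=\sum_{i\in\{11,10,01,00\}}w_i(Y_i)+q,\qquad q=v^T\xi+\xi^TB\xi-\operatorname{tr}B, \tag{6}$$

*where the $w_i$ are centered and $B$ is symmetric and commutes with $P$ and $P'$. Moreover, for $g\in T$,*

$$\operatorname{dist}(g,T\cap T')\le(1-\lambda^2)^{-1/2}\operatorname{dist}(g,T').$$

**Proof:** On centered functions, the orthogonal projection onto $T$ is $\Pi=E(\cdot\mid PY)+E(\cdot\mid QY)$. Define $\Pi'$ similarly.

For $S\subset\{11,10,01,00\}$, let $L_S$ be the tensor product of the spaces of centered functions of $Y_i$, $i\in S$. By independence and (F2), the centered functions form the orthogonal sum of the spaces $L_S\otimes\mathcal H_k$ with $(S,k)\ne(\emptyset,0)$. Both projections preserve each summand, and on it they act as

$$\Pi=1_{S\subset\{11,10\}}P^{\otimes k}+1_{S\subset\{01,00\}}Q^{\otimes k},\qquad 
\Pi'=1_{S\subset\{11,01\}}P'^{\otimes k}+1_{S\subset\{10,00\}}Q'^{\otimes k}.$$

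Here the matrices are restricted to $\mathcal K^n$. We show that the spectrum of $\Pi\Pi'\Pi$ lies in $[0,\lambda^2]\cup\{1\}$, and we identify the eigenspace of 1, which is $T\cap T'$.

*Case $k=0$.* Each projection is zero or the identity. Both are the identity exactly when $|S|=1$. This gives the terms $w_i$.

*Case $S\ne\emptyset$, $k\ge1$.* At most one term of each projection is present. On $\mathcal K$, the products $PP'$, $PQ'$, $QP'$ and $QQ'$ have norm at most $\lambda$. Hence $\|\Pi\Pi'\|\le\lambda^k$.

*Case $S=\emptyset$, $k=1$.* Both projections are the identity. This gives the term $v^T\xi$.

*Case $S=\emptyset$, $k\ge2$.* The symmetric tensors are invariant under both projections, so it suffices to find the spectrum on the full tensor power. That space is an orthogonal sum of invariant subspaces $\mathcal K_{j_1}\otimes\dots\otimes\mathcal K_{j_k}$, one for each choice of a plane and a site in every factor.

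In such a subspace, the range of $\Pi$ has the orthonormal basis $\bigotimes_le_{j_l}$, $\bigotimes_lf_{j_l}$. The range of $\Pi'$ has the corresponding primed basis. The matrix of inner products between the two bases is

$$\begin{pmatrix}a&(-1)^kb\\ b&a\end{pmatrix},\qquad a=\prod_l\cos\theta_{j_l},\quad b=\prod_l\sin\theta_{j_l}.$$

The nonzero eigenvalues of $\Pi\Pi'\Pi$ are squares of its singular values. For $k\ge3$ the singular values are at most

$$a+b\le\lambda^{k-2}\cos(\theta_{j_1}-\theta_{j_2})\le\lambda .$$

For $k=2$ they are $|\cos(\theta_{j_1}\pm\theta_{j_2})|$, so each equals 1 or is at most $\lambda$. A symmetric 2-tensor $B$ is fixed by both projections exactly when $B=PBP+QBQ=P'BP'+Q'BQ'$, that is, when it commutes with $P$ and $P'$. This proves (6).

Now let $w$ be the projection of $g\in T$ onto $T\cap T'$. The spectral bound gives $\|\Pi'(g-w)\|\le\lambda\|g-w\|$. Therefore

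$$\operatorname{dist}(g,T')^2=\|g-w\|^2-\|\Pi'(g-w)\|^2\ge(1-\lambda^2)\|g-w\|^2.\qquad\square$$

### 8.3 Proof of Lemma 1

For $\nu\in\mathcal G$ we have $H(\mu,\nu^t)\le H(\mu,\mu^t)+H(\mu,\nu)$. Letting $t\to0$ shows that $D$ is also the infimum over members of $\mathcal G$ with a positive density. Fix such a $\nu$, and put $\delta=H(\mu,\nu)$ and $h=H(\mu,\mu')$.

It suffices to prove $D\le C_1(h+\delta^2)$. We may assume $\delta\le1/20$, because otherwise this follows from $D\le\sqrt2$. Below, $O(\cdot)$ denotes an $L^2(\nu)$ bound with an absolute constant.

*Step 1: linearization.* Both $\mu$ and $\nu$ lie in $\mathcal M_P$, so

$$a:=\sqrt{d\mu/d\nu}=a_1(PY)\,a_0(QY),$$

where $\|a_i\|=1$ and, by (F1), $\|a_i-1\|\le\delta$. Also $1-Ea_i=\|a_i-1\|^2/2$. Put $g=(a_1-Ea_1)+(a_0-Ea_0)\in T$. Then $\|g\|\le\sqrt2\,\delta$ and

$$a-1-g=(Ea_1-1)+(Ea_0-1)+(a_1-1)(a_0-1).$$

By independence, $\|a-1-g\|\le2\delta^2$.

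In the same way, $a'=\sqrt{d\mu'/d\nu}$ satisfies $\|a'-1-g'\|\le2(\delta+h)^2$ for some $g'\in T'$. Since $\|a-a'\|=h\le\sqrt2$, we get $\|g-g'\|\le7(h+\delta^2)$. Let $w$ be the projection of $g$ onto $T\cap T'$. Lemma 2 gives

$$\|w\|\le\sqrt2\,\delta,\qquad\|a-1-w\|\le9(1-\lambda^2)^{-1/2}(h+\delta^2). \tag{7}$$

*Step 2: return to $\mathcal G$.* The five terms of $w$ in (6) are orthogonal, so each has norm at most $\sqrt2\,\delta<1/12$. By (F2) and $k^k\le3^kk!$,

$$\|\exp q-1-q\|\le\sum_{k\ge2}\frac{(2k\|q\|)^k}{k!}\le\sum_{k\ge2}(6\|q\|)^k\le72\|q\|^2 .$$

Define

$$b_i=\frac{1+w_i}{\|1+w_i\|},\qquad b_{\mathcal K}=\frac{\exp q}{\|\exp q\|},\qquad b=b_{\mathcal K}\prod_ib_i .$$

The denominators are $1+O(\delta^2)$, because $w_i$ and $q$ are centered. Hence $b_i=1+w_i+O(\delta^2)$ and $b_{\mathcal K}=1+q+O(\delta^2)$. The five factors are independent, and the norm of a product of independent variables is the product of their norms. Expanding the product gives $b=1+w+O(\delta^2)$.

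Under the probability measure $\nu^*=b^2\nu$, the five fields are independent. Since $\exp(2q)$ is integrable, $I-4B$ is positive definite, and $Y_{\mathcal K}$ is Gaussian with covariance $\Sigma^{1/2}(I-4B)^{-1}\Sigma^{1/2}$. This matrix commutes with $P$ and $P'$, so $\nu^*\in\mathcal G$. Because $a\ge0$,

$$D\le H(\mu,\nu^*)=\big\|a-|b|\big\|\le\|a-b\| .$$

With (7), this proves the lemma, and $C_1$ may be taken to be an absolute constant times $(1-\lambda^2)^{-1/2}$. $\square$

### 8.4 Proof of Theorem 1

Put $h=H(\mu,\mu')$.

*Step 1: finite $n$ and laws with densities.* Let $D(t)=\inf_{\nu\in\mathcal G}H(\mu^t,\nu)$. This function is continuous on $[0,\infty)$. Since $N(0,tI)\in\mathcal G$, convexity and dominated convergence give

$$D(t)^2\le\int H\{N(y,tI),N(0,tI)\}^2\,\mu(dy)\to0\qquad(t\to\infty).$$

Also $H(\mu^t,\mu'^t)\le h$. Lemma 1 therefore gives $D(t)\le C_1\{h+D(t)^2\}$ for every $t\ge0$.

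If $h<1/(4C_1^2)$, this inequality forbids the value $D(t)=1/(2C_1)$. By continuity, $D(t)<1/(2C_1)$ for all $t$, and hence $D(0)\le2C_1h$. If $h\ge1/(4C_1^2)$, then $D(0)\le\sqrt2\le6C_1^2h$. Taking $C_1\ge1$, we obtain in both cases

$$\inf_{\nu\in\mathcal G}H(\mu,\nu)\le C_2h,\qquad C_2=6C_1^2. \tag{8}$$

*Step 2: dependence on the angle.* Keep the assumptions of Step 1 and let $r=2$. We show that (8) holds with $C_2$ equal to an absolute constant divided by $\sin\theta\cos\theta$.

Let $P_\phi$ project onto the line at angle $\phi$, and let $Q_\phi=I_2-P_\phi$. After exchanging $P'$ with $Q'$ and reversing the orientation if necessary, we have $P=P_0$ and $P'=P_\theta$ with $0<\theta\le\pi/4$. On pairs of data sets define the swap

$$S_\phi(y,\tilde y)=(P_\phi y+Q_\phi\tilde y,\ P_\phi\tilde y+Q_\phi y).$$

The law $\mu\otimes\mu$ is invariant under $S_0$, and $\mu'\otimes\mu'$ is invariant under $S_\theta$. These two laws are within $\sqrt2\,h$ of each other. Hence $S_\theta$ moves $\mu\otimes\mu$ by at most $2\sqrt2\,h$.

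The map $S_\phi$ fixes $y+\tilde y$ and reflects $y-\tilde y$ in the line at angle $\phi$. Composing reflections gives $S_{k\theta}=(S_\theta S_0)^kS_0$. Take $k=\lfloor\pi/(4\theta)\rfloor$ and $\phi=k\theta\in(\pi/8,\pi/4]$. Each swap is an isometry for $H$, so the triangle inequality gives

$$H\{\mu\otimes\mu,\ S_\phi(\mu\otimes\mu)\}\le2\sqrt2\,kh. \tag{9}$$

Write the square root of the density of $\mu$ as a kernel $A(x,z)$, where $x$ and $z$ are the coordinates of $P_\phi y$ and $Q_\phi y$. Its singular values $\tau_1\ge\tau_2\ge\dots$ satisfy $\sum_i\tau_i^2=1$. The affinity of the two laws in (9) is

$$\int A(x,z)A(\tilde x,\tilde z)A(x,\tilde z)A(\tilde x,z)\,dx\,dz\,d\tilde x\,d\tilde z=\sum_i\tau_i^4\le\tau_1 .$$

Let $v_1(x)$ and $v_0(z)$ be leading singular functions of unit norm. Then $v_1(x)^2v_0(z)^2$ is the density of a law $\mu''\in\mathcal M_{P_\phi}$ whose affinity with $\mu$ is at least $\tau_1$. By (9), $H(\mu,\mu'')\le2\sqrt2\,kh$.

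Apply Step 1 to $\mu$ and $\mu''$. For the angle $\phi$ we have $\lambda\le\cos(\pi/8)$, so the constant is absolute. The set $\mathcal G$ is still the set of twin laws. Since $k\le1/(\sin\theta\cos\theta)$, the claim follows.

*Step 3: general laws.* We show that if (8) holds with some constant $C_2$ for all finite $n$ and all laws with densities, then part (a) holds with $C=5C_2$. We may assume $5C_2h<\sqrt2$.

For $m\ge1$, let $\mu_{(m)}$ be the marginal of $\mu$ at the first $\min(m,n)$ sites, convolved with $N(0,I/m)$. The same operation applied to $\mu'$ gives a law within $h$ of $\mu_{(m)}$. By (8), some member of $\mathcal G$ lies within $C_2h+1/m$ of $\mu_{(m)}$. Replace its factors for $Y_{11},Y_{10},Y_{01},Y_{00}$ by the corresponding marginals of $\mu_{(m)}$. By (F1), the resulting law $\nu_{(m)}$ satisfies

$$H(\mu_{(m)},\nu_{(m)})\le5C_2h+5/m. \tag{10}$$

Fix one scalar coordinate of $Y_{\mathcal K}$. Its laws under the $\mu_{(m)}$ are tight. By (10), their affinities with its normal laws under the $\nu_{(m)}$ are bounded away from zero for large $m$. These normal laws therefore give mass bounded away from zero to a fixed bounded interval, so their means and variances are bounded.

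Along a diagonal subsequence, all means and covariances of $Y_{\mathcal K}$ converge. The limits define a Gaussian law on $\mathcal K^n$ whose covariance matrices commute with $P$ and $P'$. Let $\nu\in\mathcal G$ be its product with the other four marginals of $\mu$. On every finite set of sites, $\mu_{(m)}\to\mu$ and $\nu_{(m)}\to\nu$ weakly along the subsequence. By (10) and (F1), $H(\mu,\nu)\le5C_2h$. This proves (a).

*Step 4: part (b).* There is nothing to prove if $P$ and $P'$ commute. Otherwise, project the data onto a plane $\mathcal K_j$ that attains the maximum in (3). This does not increase $H$. The image of $\mu$ splits along $e_j,f_j$, and the image of $\mu'$ splits along $e_j',f_j'$. Steps 2 and 3, applied to the two images, give (4). $\square$

### 8.5 Proof of Theorem 2

Let $\pi=(\mu+\mu')/2$, $g=d\mu/d\pi$ and $g'=d\mu'/d\pi$. Both densities are bounded by 2, and $\mu\wedge\mu'=\min(g,g')\,\pi$.

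*Claim.* If $A\subset\{gg'>0\}$ is a Borel set with $\pi(A)>0$, then some $\nu\in\mathcal G$ is not singular to the restriction $\pi|_A$.

To prove the claim, draw $Y$ from $\pi$. Choose a sequence $i(1),i(2),\dots$ that visits every site infinitely often, and let

$$W_l=Y(s_{i(l)})+Z_l,$$

where the $Z_l$ are independent $N(0,I_r)$ vectors, independent of $Y$. The conditional law $\pi_k$ of $Y$ given $W_1,\dots,W_k$ is proportional to $\ell_k\pi$, where

$$\ell_k(y)=\exp\Big\{-\tfrac12\sum_{l\le k}|W_l-y(s_{i(l)})|^2\Big\}>0 .$$

By the law of large numbers, $Y$ is almost surely a function of the sequence $(W_l)$. Martingale convergence then gives $\pi_k(F)\to F(Y)$ almost surely for every bounded Borel function $F$, where $\pi_k(F)=\int F\,d\pi_k$.

Let $\mu_k$ and $\mu_k'$ be the probability measures proportional to $\ell_k\mu$ and $\ell_k\mu'$. By Pythagoras' theorem, $\ell_k(y)$ is a function of $Py$ times a function of $Qy$. It factors in the same way for $P'$. Hence $\mu_k\in\mathcal M_P$ and $\mu_k'\in\mathcal M_{P'}$.

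Almost surely on the event $\{Y\in A\}$,

$$1-\tfrac12H(\mu_k,\mu_k')^2=\frac{\pi_k(\sqrt{gg'})}{\sqrt{\pi_k(g)\,\pi_k(g')}}\to1,\qquad\mu_k(A)=\frac{\pi_k(g1_A)}{\pi_k(g)}\to1 .$$

This event has positive probability. We can therefore fix $k$ and values of $W_1,\dots,W_k$ for which $\mu_k(A)>1/2$ and $C\,H(\mu_k,\mu_k')<1/2$. Theorem 1(a) gives $\nu\in\mathcal G$ with $H(\mu_k,\nu)<1/2$.

Let $A'\subset A$ satisfy $\pi(A\setminus A')=0$. Since $\mu_k\ll\pi$, we have $\mu_k(A')>1/2$, and so $\nu(A')>0$ by (F1). Thus $\nu$ is not singular to $\pi|_A$, which proves the claim.

For a nonempty countable $\mathcal C\subset\mathcal G$, consider the part of $\mu\wedge\mu'$ that is absolutely continuous with respect to a mixture of $\mathcal C$ with positive weights. Its mass does not decrease when $\mathcal C$ is enlarged. Taking the union of a maximizing sequence gives a family $\mathcal C$ of maximal mass.

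Suppose that the remaining singular part is nonzero. It is then the restriction of $\mu\wedge\mu'$ to a set $A\subset\{gg'>0\}$ with $\pi(A)>0$, and it is equivalent to $\pi|_A$. Adding the law $\nu$ of the claim to $\mathcal C$ increases the mass, a contradiction. This proves the first assertion.

If $\mu$ is singular to every member of $\mathcal G$, it is singular to $\sum_i2^{-i}\nu_i$, and so $\mu\wedge\mu'=0$. The converse follows from $\mathcal G\subset\mathcal M_{P'}$. $\square$

### 8.6 Proofs of Corollaries 1 and 2

**Corollary 1.** (a) By Theorem 2, some $\nu\in\mathcal G(P,P')$ is not singular to $\mu$. Suppose that $PP'\ne P'P$, so that a plane $\mathcal K_1$ exists. The images of $\mu$ and $\nu$ under $Y\mapsto(e_1^TY,f_1^TY)$ are not singular, and the second is a twin law. Then $e_1,f_1$ form a twin pair, contrary to the hypothesis.

If $P$ and $P'$ commute, the eigenvalues of $P-P'$ lie in $\{0,\pm1\}$. So $\|P-P'\|<1$ forces $P'=P$, and then $Q\beta'=QP'\beta'=0$.

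(b) Let $\mu'\in\mathcal M_{P'}$ and $\mu''\in\mathcal M_{P''}$ both dominate $\mu$. Then $\mu\ll\mu'\wedge\mu''$. By Theorem 2, $\mu$ is not singular to some member of $\mathcal G(P',P'')$. As in (a), $P'$ and $P''$ commute. A commuting family of symmetric matrices has a common orthonormal eigenbasis.

(c) The marginals of a twin law are Gaussian, which gives the first two statements. Now let the errors be centered Gaussian. If $e,f$ form a twin pair, (F3) shows that the laws of $e^T\epsilon$ and $f^T\epsilon$ are equivalent to one centered Gaussian law, and hence to each other. Conversely, if these two laws are not singular, they are equivalent. Their product is then equivalent to a twin law. $\square$

**Corollary 2.** Write $\mu_U$ and $\mu_V$ for the two laws, and suppose that the law of $(U+V,U-V)$ is dominated by a product. Apply Theorem 2 with $r=2$, $Y=(U,V)$ and $\theta=\pi/4$. It gives

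$$\mu_U\otimes\mu_V\ll\sum_i2^{-i}N(a_i,\Sigma_i)\otimes N(b_i,\Sigma_i).$$

Group the indices into classes $c$ according to equivalence of the laws $N(0,\Sigma_i)$, and put

$$\Lambda_c=\sum_{i\in c}2^{-i}\{N(a_i,\Sigma_i)+N(b_i,\Sigma_i)\}.$$

By (F3), these countably many measures are carried by disjoint sets $A_c$. The law $\mu_U\otimes\mu_V$ is carried by $\bigcup_cA_c\times A_c$, so $\sum_c\mu_U(A_c)\mu_V(A_c)=1$. Hence a single $A_c$ carries both laws, and both are dominated by $\Lambda_c$. This measure is equivalent to a countable mixture of translates of one Gaussian law.

Conversely, let $\gamma$ be a centered Gaussian law. The map $(U,V)\mapsto(U+V,U-V)/\sqrt2$ takes a product of two translates of $\gamma$ to another such product. Any countable family of product laws is dominated by one product law. $\square$

### 8.7 Proof of Theorem 3

Fix $(\beta',P',\mu')\in\mathcal F$ and put $\kappa=c_0\|PP'-P'P\|$. Let $L$ be the ratio of the density of $\mu'$ to that of $\mu$. Write $L=\prod_jL_j$, where $L_j$ is the ratio of the conditional densities of batch $j$. Set $L_j=0$ if the earlier batches have density zero under $\mu'$.

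The density of $\mu$ is a function of $Py$ times a function of $Qy$. Its conditional densities factor in the same way, so $\mu_j\in\mathcal M_P$. Likewise, the conditional law $\mu_j'$ lies in $\mathcal M_{P'}$ whenever it is defined. By (4),

$$E_\mu\big(\sqrt{L_j}\mid\text{earlier batches}\big)=1-\tfrac12H(\mu_j,\mu_j')^2\le\exp\{-\tfrac12\kappa^2\Delta_P(\mu_j)^2\}.$$

The bound is trivial when $\mu_j'$ is undefined. The variable $\Delta_P(\mu_j)$ is a measurable function of the earlier batches, because $\Delta_P$ is Lipschitz in $H$. Conditioning successively gives

$$E_\mu\big\{\sqrt L\,\exp(\kappa^2J/2)\big\}\le1 .$$

By Markov's inequality and a union bound, with probability at least $1-\exp(-x)$,

$$\sqrt L\,\exp(\kappa^2J/2)\le|\mathcal F|\exp(x)\qquad\text{for all members of }\mathcal F. \tag{11}$$

For the member nearest to $\mu$ we have $E_\mu(\sqrt L-1)^2\le\eta^2$. So $\sqrt L\ge1/2$ for this member, and hence for the maximizer, with probability at least $1-4\eta^2$. Substituting in (11) proves the theorem. $\square$

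### 8.8 Details for the lognormal field

Let $m_j$ and $\tilde m_j$ be the conditional means of $G(s_j)$ and $\tilde G(s_j)$ given the earlier sites, and let $v_j$ be their common conditional variance. The conditional laws of $e^TY(s_j)$ and $f^TY(s_j)$ are affine images of each other, with scale ratio $\exp(m_j-\tilde m_j)$.

Suppose that a twin law lies at distance $d<\sqrt2$ from $\mu_j$. It is then nondegenerate, and each of its marginals is within $d$ of the corresponding conditional law. Applying the affine map gives two normal laws within $2d$ of each other whose standard deviations have ratio $\exp(m_j-\tilde m_j)$. The affinity of such laws is at most $\{\cosh(m_j-\tilde m_j)\}^{-1/2}$. Hence

$$\Delta_P(\mu_j)^2\ge\tfrac12\big[1-\{\cosh(m_j-\tilde m_j)\}^{-1/2}\big]. \tag{12}$$

By uniform continuity of $\rho$, there is $d_0>0$ such that $v_j\le1/2$ whenever an earlier site lies within $d_0$ of $s_j$. The remaining sites are $d_0$-separated, so their number is bounded. When $v_j\le1/2$, the variable $m_j-\tilde m_j$ is normal with variance $2(1-v_j)\ge1$, and so $\Pr(|m_j-\tilde m_j|\le x)\le x$.

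By Markov's inequality, with probability at least $1-2x$, at least half of these indices have $|m_j-\tilde m_j|>x$. Together with (12), this gives $n/J=O_p(1)$.

It remains to construct the grid. Parametrize $(e,f)$ by an angle and write $\beta=e\zeta^T$. Suppose that $\|\boldsymbol\rho^{-1}\|\le n^K$. The square root of the multivariate lognormal density, extended by zero, is continuously differentiable. The derivative of its log density in coordinate $i$ is

$$-\exp\{-G(s_i)\}\{1+(\boldsymbol\rho^{-1}\mathbf G)_i\},\qquad\mathbf G=(G(s_1),\dots,G(s_n))^T,$$

and this has $L^4$ norm $O(n^{K/2})$. The derivatives of the rotated residuals with respect to $\alpha$, $\zeta$ and the angle have bounded $L^4$ norms. The Fisher information is therefore $O(n^{2+K})$, uniformly in the parameters.

It follows that the law is Lipschitz in the parameters for the distance $H$, with constant $O(n^{1+K/2})$. A grid of mesh $n^{-2-K/2}$ then has $\eta=O(1/n)$ and $\log|\mathcal F|=O(\log n)$. Theorem 3 and (3) give (5). $\square$
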